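\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\hx}{\hat{x}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lres}{L_{\rm res}}
\newcommand{\Asy}{\textsc{AsySPCD}}

\title{Asynchronous Proximal Coordinate Descent:\\
Linear Speedup on $n/s$ Cores for $s$-Sparse Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Wright proved that asynchronous proximal coordinate descent on a
composite convex function of $n$ variables has near-linear speedup on
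$O(n^{1/4})$ cores. Later work raised this number to order $\sqrt n/\Lambda$,
where $\Lambda$ measures the coupling between coordinates, and showed that
it is tight for that method. We pass this limit by modifying the coordinate
step at constant cost. If the solution has $s$ nonzero entries, the serial
linear and $1/k$ rates persist, up to logarithmic terms, on order
$n/\min\{s,\Lambda\sqrt s\}$ cores running at arbitrary speeds. Thus order
$n/s$ cores can be used however strong the coupling is, and the choice $s=n$
returns the known threshold. The $1/k$ rate needs only an $\ell_1$ bound in
place of exact sparsity. When the schedule is independent of the sampled
coordinates, the threshold is governed, up to a logarithm, by a sparse
eigenvalue. A variant attains $n/s$ even when an adversary sees the sampled
coordinates and controls all timing, subject to bounded delay.
\end{abstract}

\section{Introduction}\label{sec:intro}

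The subject of this paper is the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i((x)_i),
\end{equation}
in which $f$ is convex and smooth and each $g_i:\R\to\R\cup\{\infty\}$ is
proper, closed, and convex. The LASSO, $\ell_1$-regularized logistic
regression, and the dual support vector machine without bias all have this
form. In these examples one usually expects a sparse solution.

In the algorithm \Asy\ of Liu and Wright \cite{LW}, each core repeatedly
samples a coordinate, reads $x$ from shared memory while other cores write to
it, and takes a proximal step along that coordinate. Let $\tau$ bound the
number of updates made between a read and the corresponding write. Their main
theorem and its corollary show that if $4e\Lambda(\tau+1)^2\le\sqrt n$, the
expected error falls below $\epsilon$ within
\begin{equation}\label{eq:LW}
O\Big(n\Big(1+\frac{\Lmax}{l}\Big)\log\frac{D_0}{\epsilon}\Big)
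\qquad\text{or}\qquad O\Big(\frac{nD_0}{\epsilon}\Big)
\end{equation}
iterations, in the optimally strongly convex and general convex cases
respectively. Here $D_0=\Lmax\|x_0-\PS(x_0)\|^2+F(x_0)-F^*$, and the remaining
symbols are defined below. These are the bounds of the serial method, which is
what ``linear speedup'' means. Cheung, Cole, and Tao \cite{CCT1,CCT2} extended
the range to $\tau=O(\sqrt n/\Lambda)$ and proved this order tight. For
strongly coupled problems $\Lambda$ is of order $\sqrt n$, and no speedup is
guaranteed.

We show that the number of usable cores can instead be governed by the sparsity
$s$ of the \emph{solution}. Our algorithm samples coordinates uniformly and
evaluates one partial derivative at an inconsistently read vector, exactly as
\Asy\ does. It adds a vanishing penalty to the objective, a friction term to the
step, and a test that discards an update if much progress was made during its
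computation. It is not told the support of the solution. The resulting
thresholds, up to absolute constants, are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Result & The schedule may depend on & Threshold for $\tau$\\
\hline
Liu and Wright \cite{LW} & past indices & $n^{1/4}/\sqrt{\Lambda}$\\
Cheung, Cole, and Tao \cite{CCT1} & past and pending indices & $\sqrt n/\bar\Lambda$\\
Theorem~\ref{thm:main}(a) & past indices & $n/(\Lambda_s\sqrt s)$\\
Theorem~\ref{thm:main}(b) & no indices & $n/\kappa_s$, up to a logarithm\\
Theorem~\ref{thm:adv} & past and pending indices & $n/s$\\
\hline
\end{tabular}
\end{center}

\noindent
Here $\bar\Lambda\ge\Lambda$ is a variant of $\Lambda$ that equals it for
quadratics, $\Lambda_s\le\min\{\Lambda,\sqrt s\}$, and
$\kappa_s\le\Lambda_s\sqrt s$. In Theorem~\ref{thm:main} the delays may be
unbounded, and $\tau+1$ can be taken to be the number of cores. Some change to
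\Asy\ is unavoidable: there is a quadratic with $s=1$ on which no constant
steplength gives it more than a constant speedup.

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:alg} defines
the algorithm. The theorems are stated in Section~\ref{sec:main} and proved in
the appendix. Section~\ref{sec:ex} contains the quadratic example, and
Section~\ref{sec:con} lists what remains open.

\subsection*{Notation and Assumption}
\begin{itemize}
\item $S$ is the solution set of \eqref{eq:prob}, $F^*$ is the optimal value,
and $\PS$ is the Euclidean projection onto $S$.
\item $x_j$ is the $j$th iterate, $(x)_i$ is the $i$th entry of $x$, and $e_i$
is the $i$th coordinate vector. For an index set $I$, the vector $x_{I^c}$
consists of the entries of $x$ outside $I$.
\item $\|\cdot\|$ is the Euclidean norm, and $\|v\|_{[s]}$ is the Euclidean norm
of the $s$ entries of $v$ of largest magnitude. This is a norm, and every other
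entry of $v$ has magnitude at most $\|v\|_{[s]}/\sqrt s$.
\end{itemize}
Following \cite{LW}, we call $F$ \emph{optimally strongly convex} with parameter
$l>0$ if
\begin{equation}\label{eq:osc}
F(x)-F^*\ge\frac l2\|x-\PS(x)\|^2\quad\text{for all }x.
\end{equation}

\begin{assumption}\label{as:1}
$S\neq\emptyset$, and the starting point is $x_0=0$, with $F(x_0)<\infty$.
\end{assumption}
Any feasible starting point can be moved to the origin by a translation.
Sparsity then refers to the difference between a solution and that point.

\subsection*{Lipschitz Constants}
For $s\in\{1,\dots,n\}$, let $L_s$ be the smallest constant such that
\[
\|\nabla f(x+ue_i)-\nabla f(x)\|_{[s]}\le L_s|u|
\quad\text{for all }x\in\R^n,\ u\in\R,\text{ and }i.
\]
The two constants of \cite{LW}, here taken over all of $\R^n$, are $\Lmax=L_1$
and $\Lres=L_n$. We assume $0<\Lmax<\infty$ and set $\Lambda_s=L_s/\Lmax$ and
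$\Lambda=\Lambda_n$. Let $\kappa_s\ge1$ be the smallest number such that
\begin{equation}\label{eq:kappa}
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac{\kappa_s\Lmax}{2}\|v\|^2
\end{equation}
for all $x$ and all $v$ with at most $s$ nonzero entries. For such $v$ we have
$\langle\nabla f(x+v)-\nabla f(x),v\rangle\le L_s\|v\|_1\|v\|$. Writing $L$ for
the usual Lipschitz constant of $\nabla f$, we therefore have
\begin{equation}\label{eq:rel}
1\le\Lambda_s\le\min\{\Lambda,\sqrt s\},\qquad
\kappa_s\le\min\{\Lambda_s\sqrt s,\ L/\Lmax\}.
\end{equation}
Two quadratic examples show how far these quantities can lie below their dense
counterparts.
\begin{itemize}
\item For the Hessian $(I+\mathbf 1\mathbf 1^T)/2$, the ratio $\Lambda$ is of
order $\sqrt n$ and $L/\Lmax$ is of order $n$, whereas $\Lambda_s\sqrt s\le s$.
\item Let the Hessian be $X^TX$, where $X$ is an $m\times n$ standard Gaussian
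matrix and $m\le n$ is at least a large multiple of $s\log n$. Then $\Lambda$ is
typically of order $\sqrt{n/m}$ and $L/\Lmax$ of order $n/m$. The restricted
isometry property \cite{CT} gives $\Lambda_s=O(1)$ and $\kappa_s=O(1)$.
\end{itemize}

\section{Related Work}\label{sec:rel}

For \emph{serial stochastic coordinate descent}, rates of the form
\eqref{eq:LW} go back to Nesterov \cite{Nes} and, in the composite case, to
Richt\'arik and Tak\'a\v{c} \cite{RT1}.

Among \emph{synchronous parallel methods}, that of Bradley et al.\ \cite{Shot}
has linear speedup on order $n\Lmax/L$ cores for $\ell_1$-regularized losses.
Richt\'arik and Tak\'a\v{c} \cite{RT2} express the speedup through partial
separability of $f$. Scherrer et al.\ \cite{Sch} combine parallel and greedy
selection, with a bound that involves a block spectral radius. Each of these
thresholds is a property of $f$ alone.

For \emph{asynchronous methods}, the closest results are \cite{LW,CCT1,CCT2},
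described above. The ARock framework \cite{ARock} allows delays of order
$\sqrt n$, with steps based on $L$. Avron, Druinsky, and Gupta \cite{ADG} and,
more recently, Carson and Ma \cite{CM} treat positive definite linear systems,
where the admissible delay is limited by $n$ divided by an absolute row sum of
the scaled matrix. Wu et al.\ \cite{Wu} adapt the steplength to the observed
delays. Two of our ideas come from work on stochastic gradient methods. Cohen et
al.\ \cite{Picky} discard a gradient when the iterate has moved too far since it
was read, and count the discards by means of the average delay. Our admission
test and its analysis follow that pattern. Mishchenko et al.\ \cite{MBEW}
obtain bounds in terms of the number of workers in place of the largest delay.

\emph{Methods that exploit sparse solutions} supply our other ingredients.
Decreasing an $\ell_1$ weight in stages, so that only restricted eigenvalues
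matter, is analyzed by Xiao and Zhang \cite{XZ} for the proximal gradient method
and by Zhao, Liu, and Zhang \cite{ZLZ} for serial coordinate descent. The cone
argument in Lemma~\ref{lem:stat} is standard \cite{BRT}, and our penalty is the
elastic net \cite{ZH}. The link between greedy selection and $\ell_1$ geometry is
developed in \cite{Nut}, and for greedy selection from a random sample in
\cite{LM}. Charging each step in proportion to its length is known as dry
friction \cite{AA}, and parameter servers suppress insignificant updates to save
communication \cite{Li}. We know of no earlier theorem in which sparsity of the
solution enlarges the range of delays over which the bounds \eqref{eq:LW} hold.

\section{Algorithm}\label{sec:alg}

The algorithm has five parameters: a sparsity level $s\in\{1,\dots,n\}$, a
budget $M>0$, an integer $t\ge1$ that controls the confidence, a positive number
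$Q\ge F(x_0)-F^*$, and a radius $R\in(0,\infty]$. For a weight $\lambda>0$,
define
\[
\psi(u):=|u|+\frac{\sqrt s}{2R}u^2,\qquad G_i:=g_i+\lambda\psi,\qquad
G(x):=\sum_{i=1}^nG_i((x)_i).
\]
When $R=\infty$ the quadratic term is absent. Given $x$, an index $i$, an
estimate $c$ of $\nabla_if(x)$, and a friction coefficient $\theta>0$, the
\emph{step} $\delta$ and its \emph{gain} $w$ are
\begin{equation}\label{eq:step}
\begin{aligned}
\delta&:=\arg\min_u\Big\{cu+\frac{\Lmax}{2}u^2+G_i((x)_i+u)+\theta|u|\Big\},\\
w&:=G_i((x)_i)-G_i((x)_i+\delta)-c\delta-\frac{\Lmax}{2}\delta^2.
\end{aligned}
\end{equation}
The two absolute values cut the line into at most three intervals. On each of
them, \eqref{eq:step} is an ordinary proximal problem for $g_i$.

Besides $x$ and $\lambda$, shared memory holds the number of iterations and the
total gain so far. Each core alternates between two operations.
\begin{itemize}
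\item[R:] Record the two counters, sample $i$ uniformly, read $x$ into $\hx$
without locking, and compute $c=\nabla_if(\hx)$.
\item[U:] If neither counter has grown too much since it was recorded, apply
\eqref{eq:step} to the current value of $(x)_i$. Advance the counters.
\end{itemize}
Operation U is assumed to be indivisible, as the proximal update is in
\cite{LW}. Because it touches the counters, it is here a critical section
common to all cores. Its length does not depend on $n$.

Number the iterations in the order in which U is executed. Let $k(j)\le j$ be
the iteration count recorded by iteration $j$, and call
$D(j):=\{k(j),\dots,j-1\}$ its \emph{window}. The vector that it reads misses
some subset of the updates in this window:
\[
\hx_j=x_j-\sum_{d\in K(j)}(x_{d+1}-x_d),\qquad K(j)\subseteq D(j).
\]
Algorithm~\ref{alg} is the resulting global description. A \emph{period} is one
of the successive blocks of $tn$ iterations. No core waits at the end of a
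period, and discarded iterations are included in all our counts.

\begin{algorithm}[ht]
\caption{Asynchronous proximal coordinate descent with friction}\label{alg}
\begin{algorithmic}[1]
\STATE $\lambda\leftarrow\sqrt{\Lmax Q/s}$
\FOR{$j=0,1,2,\dots$}
\STATE Sample $i(j)$ uniformly from $\{1,\dots,n\}$
\IF{$|D(j)|\le Mn/s$ and $\sum_{d\in D(j)}w_d\le M\lambda^2/\Lmax$}
\STATE (Iteration $j$ is \emph{admitted}.) Compute $(\delta_j,w_j)$ from
\eqref{eq:step} with $x=x_j$, $i=i(j)$, $c=\nabla_{i(j)}f(\hx_j)$, and
$\theta=\lambda/4$
\ELSE
\STATE $\delta_j\leftarrow0$, $w_j\leftarrow0$
\ENDIF
\STATE $x_{j+1}\leftarrow x_j+\delta_je_{i(j)}$
\STATE If a period has just ended with total gain at most
$32ts\lambda^2/\Lmax$, set $\lambda\leftarrow\lambda/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:2}
The indices $i(j)$ are independent and uniform, and $k(j)$ and $K(j)$ are
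determined by $i(0),\dots,i(j-1)$. Each iteration belongs to at most $\tau$
windows.
\end{assumption}

The first sentence is the independence used in the proofs of \cite{LW}. We
condition throughout on any randomness in the machine that is independent of the
indices. The second sentence follows from the bounded-delay condition
$j-k(j)\le\tau$. It also holds with $\tau=P-1$ for $P$ cores of \emph{arbitrary}
speeds, because the windows of one core are disjoint and exclude its own
iterations. We call the schedule \emph{oblivious} if $k(j)$ and $K(j)$ do not
depend on the indices at all.

\section{Main Results}\label{sec:main}

We first outline the argument, taking $\Lmax=1$. The penalty keeps the error
close to an $s$-sparse vector. Progress at the serial rate then corresponds to a
gain of order $s\lambda^2$ per $n$ iterations. Friction makes every step gain at
least $\lambda/4$ per unit length. Hence, unless the method is already
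progressing that fast, the iterate moves only $O(\tau s\lambda/n)$ in the
$\ell_1$ norm during a typical window. For $\tau$ below a small multiple of
$n/s$, every partial derivative is then in error by a small fraction of
$\lambda$, and friction absorbs such errors. The constants $\Lambda_s$ and
$\kappa_s$ sharpen the last step. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
Assumptions~\ref{as:1} and~\ref{as:2} hold with
\begin{equation}\label{eq:tau}
\tau\le\frac{Mn}{68s},
\end{equation}
and suppose that either
\[
\text{\rm(a)}\ \ M\le\frac{\sqrt s}{64\Lambda_s},\qquad\text{or}\qquad
\text{\rm(b)}\ \ \text{the schedule is oblivious and }
M\le\frac{s}{2^{18}\kappa_s(t+\log n)}.
\]
Let $0<\epsilon\le Q$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:concl}
\Prob\big(F(x_j)-F^*\le\epsilon\big)\ge1-3\Big\lceil\frac{j}{tn}\Big\rceil e^{-t/20}
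\end{equation}
in each of the following cases.
\begin{itemize}
\item[\rm(i)] Condition \eqref{eq:osc} holds, all solutions are supported in a
set $I$ with $|I|\le s$, $R=\infty$, and
\begin{equation}\label{eq:lin}
j\ge Cn\Big(\frac{\Lmax}{l}+t\Big)
\log\Big(2\Big(\frac{\Lmax}{l}+t\Big)\frac Q\epsilon\Big).
\end{equation}
\item[\rm(ii)] $R<\infty$, some $x^*\in S$ has $\|x^*\|\le R$ and
$\|x^*\|_1\le\sqrt s\,R$, and
\begin{equation}\label{eq:sub}
j\ge Cn\Big(\frac{\Lmax R^2}{\epsilon}
+t\log\frac{2t(Q+\Lmax R^2)}{\epsilon}\Big).
\end{equation}
\end{itemize}
\end{theorem}

With the largest permitted $M$, condition \eqref{eq:tau} reads
\[
\tau\le\frac{n}{4352\,\Lambda_s\sqrt s}\quad\text{in (a)},\qquad
\tau=O\Big(\frac{n}{\kappa_s(t+\log n)}\Big)\quad\text{in (b)}.
\]
The next corollary records a choice of parameters that uses no information about
the coupling or about the true sparsity.

\begin{corollary}\label{cor}
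Let Assumptions~\ref{as:1} and~\ref{as:2} hold for a run on $P\le n/4352$ cores
of arbitrary speeds. Set $M=1/64$ and $s=\lfloor n/(4352P)\rfloor$. Then
conclusions {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:main} hold. In
particular, for any nonzero $x^*\in S$, the choice
$R=\max\{\|x^*\|,\|x^*\|_1/\sqrt s\}$ gives \eqref{eq:concl} for
\begin{equation}\label{eq:cor}
j\ge C'\Big(\frac{\Lmax\big(n\|x^*\|^2+P\|x^*\|_1^2\big)}{\epsilon}
+nt\log\frac{2t(Q+\Lmax R^2)}{\epsilon}\Big),
\end{equation}
where $C'$ is an absolute constant.
\end{corollary}

To compare with \eqref{eq:LW}, note that confidence $1-\eta$ requires only $t$
of order $\log(3j/(n\eta))$. The count \eqref{eq:lin} agrees with the first
bound in \eqref{eq:LW} up to logarithmic terms. It is
$O(n(1+\Lmax/l)\log(Q/\epsilon))$ once $t=O(1+\Lmax/l)$ and
$Q/\epsilon\ge2(t+\Lmax/l)$. The algorithm does not use $l$. In
\eqref{eq:sub} one may take $R=\|x^*\|$ if $x^*$ is $s$-sparse. The leading term
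is then the serial one. It does not involve $\eta$, whereas the
high-probability bound in \cite{LW} is proportional to $1/\eta$.

For $s=n$ there is no sparsity hypothesis, and (a) gives order $\sqrt n/\Lambda$
cores, now without bounded delays. For smaller $s$, \eqref{eq:rel} shows that
the threshold is larger by a factor of at least $\sqrt{n/s}$. The threshold in
(b) is within a logarithm of the synchronous one, $n\Lmax/L$, or larger. In the
Gaussian example of Section~\ref{sec:intro}, the thresholds of \cite{LW},
\cite{CCT1}, and \cite{Shot} have orders $m^{1/4}$, $m^{1/2}$, and $m$. Ours are
$n/\sqrt s$ in (a) and $n/(t+\log n)$ in (b).

The proof also uses \eqref{eq:osc} only at points with
$\|x_{I^c}\|_1\le10^4\sqrt s\,\|x-\PS(x)\|$. So $l$ may be replaced by the
growth constant restricted to those points, which can be much larger.

Assumption~\ref{as:2} fails if the duration of an update depends on its index.
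To cover that situation we adopt the model of \cite{CCT1}.

\begin{assumption}\label{as:3}
The indices, listed in the order in which they are \emph{drawn}, are independent
and uniform. Everything that happens before a draw is determined by the earlier
draws. Every drawn update is completed, and at most $\tau$ other updates are
completed between its draw and its own completion. Its reads follow its draw.
\end{assumption}

An adversary may now inspect the pending indices before deciding what each core
reads and when it writes. The \emph{variable-friction variant} of
Algorithm~\ref{alg} admits every iteration and uses
\begin{equation}\label{eq:var}
\theta=\frac\lambda4+4\Lmax V_j,\qquad
V_j:=\sum_{d=\max\{0,j-\tau\}}^{j-1}|\delta_d|.
\end{equation}
A circular buffer maintains $V_j$ in constant time.

\begin{theorem}\label{thm:adv}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold with
$1\le\tau\le n/(2\cdot10^6s)$, and let $0<\epsilon\le Q$. Then the
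variable-friction variant satisfies \eqref{eq:concl} in cases {\rm(i)} and
{\rm(ii)} of Theorem~\ref{thm:main}.
\end{theorem}

This theorem involves no Lipschitz constant other than $\Lmax$. Its threshold
has larger order than that of \cite{CCT1} whenever $s=o(\bar\Lambda\sqrt n)$.
Our last result gives bounds in expectation, again with a logarithmic value of
$t$.

\begin{theorem}\label{thm:exp}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:adv}, suppose that
case {\rm(i)} or {\rm(ii)} holds and that $t\ge20\log(27nj^2Q/\epsilon)$. Then
$\E F(x_j)-F^*\le2\epsilon$.
\end{theorem}

\section{An Example}\label{sec:ex}

We show that \Asy\ itself does not benefit from a sparse solution. The functions
are adapted from the family used in \cite{CCT2}. For $2\le m\le n$ and
$0<\beta\le1/2$, let $g=0$ and
\[
f(x)=\frac{1-\beta}{2}\|x-e_1\|^2+\frac\beta2\Big(\sum_{i=1}^m(x)_i-1\Big)^2.
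\]
Then $\Lmax=1$, $l\ge1/2$, $f(0)=1/2$, and the unique solution is $e_1$. Let $P$
cores run in lockstep, so that $\hx_j=x_{P\lfloor j/P\rfloor}$. This schedule is
oblivious and has consistent reads.

\begin{proposition}\label{prop}
For every $\gamma>0$, the iteration
$x_{j+1}=x_j-\gamma\nabla_{i(j)}f(\hx_j)e_{i(j)}$ of \Asy, started at $0$,
satisfies $\E f(x_{rP})\ge\beta/8$ for all integers $1\le r\le\beta m/8$.
\end{proposition}

\begin{proof}
We have $\E x_{rP}-e_1=-(I-a\nabla^2f)^re_1$ with $a=\gamma P/n$. The Hessian
has eigenvalue $\mu=1-\beta+\beta m$ along $e_1+\dots+e_m$ and $1-\beta$ on the
orthogonal complement. By Jensen's inequality,
\[
\E f(x_{rP})\ge\frac{\mu}{2m}(1-a\mu)^{2r}
+\frac{(1-\beta)(m-1)}{2m}\big(1-a(1-\beta)\big)^{2r}.
\]
If $a\ge2/(\beta m)$, the first term is at least $\beta/2$. Otherwise the second
is at least $\frac18(1-2ra)\ge\frac1{16}\ge\beta/8$.
\end{proof}

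With $m=n$ and $\beta=1/2$, \Asy\ is still at constant expected error after
order $nP$ iterations. Algorithm~\ref{alg} reaches any fixed accuracy in $O(n)$
iterations with probability $0.99$, and in $O(n\log^2n)$ iterations in
expectation, for every $P\le n/4352$. The separation is therefore nearly a
factor of $n$.

With $m=s\ge4$ and $\beta\ge s^{-1/2}$, both $\kappa_s$ and $\Lambda_s\sqrt s$
have order $\beta s$. Up to logarithms, \Asy\ therefore cannot pass the
thresholds of Theorem~\ref{thm:main} even when only $s$ of the coordinates
interact.

\section{Conclusions}\label{sec:con}

A penalty, a friction term, and two counters let asynchronous proximal
coordinate descent keep its serial rates on order $n/\min\{s,\Lambda\sqrt s\}$
cores. These results have costs that \cite{LW} does not. They require a short
common critical section, an upper bound $Q$, and, in the general convex case, a
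radius $R$. The iteration counts contain additional logarithmic terms. The
absolute constants are large and have not been optimized, and we report no
experiments. We have not shown that our thresholds are optimal among all
algorithms, and we do not know whether the dependence on $\Lambda_s$ can be
retained under Assumption~\ref{as:3}.

\appendix
\section{Proofs of Main Results}\label{app}

We first reduce the convergence bounds to two properties of a single period. We
then verify those properties in each model.

\subsection{Preliminaries}

Dividing $F$, $\lambda$, $Q$, $l$, and $\epsilon$ by $\Lmax$ leaves the iterates
unchanged, so we assume $\Lmax=1$. Put
\[
\nu:=s\lambda^2,\qquad T:=tn,\qquad A:=10^6.
\]
Initially $\nu=Q$, and $\lambda$ never increases.

Let $X_1,\dots,X_N\in[0,1]$ be adapted, with conditional means $\mu_d$.
Convexity gives $e^{X}\le1+(e-1)X$ and $e^{-X}\le1-(1-e^{-1})X$ on $[0,1]$.
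Markov's inequality, applied to the resulting exponential supermartingales,
shows that each of the bounds
\begin{equation}\label{eq:chern}
\sum_dX_d\le(e-1)\sum_d\mu_d+z,\qquad
\sum_dX_d\ge(1-e^{-1})\sum_d\mu_d-z
\end{equation}
fails with probability at most $e^{-z}$.

The function minimized in \eqref{eq:step} is $1$-strongly convex. Comparing its
minimum with its values at $0$ and at an arbitrary $u$, we obtain
\begin{gather}
w\ge\theta|\delta|+\tfrac12\delta^2,\label{eq:gain}\\
G_i((x)_i)-G_i((x)_i+u)-cu\le w+\theta|u|+\tfrac12u^2.\label{eq:opt}
\end{gather}
The coordinate Lipschitz bound and the definition of $w$ give
\begin{equation}\label{eq:desc0}
(f+G)(x+\delta e_i)-(f+G)(x)\le-w+|c-\nabla_if(x)|\,|\delta|.
\end{equation}

In case (i), let $I$ be the set in the theorem. In case (ii), let $I=\emptyset$.
Our potential is
\[
\Phi(x):=F(x)-F^*+\lambda\sum_{i\notin I}\psi((x)_i)\ \ge\ F(x)-F^*.
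\]
It does not increase when $\lambda$ is halved. Since $\psi(u)=|u|$ whenever
$I\ne\emptyset$, \eqref{eq:desc0} implies
\begin{equation}\label{eq:desc}
\Phi(x+\delta e_i)-\Phi(x)\le
-w+\big(|c-\nabla_if(x)|+\lambda\mathbf 1_{i\in I}\big)|\delta|.
\end{equation}

Call a point $x$ with $F(x)<\infty$ \emph{nearly stationary} if
\begin{equation}\label{eq:ns}
G(x)-G(x+h)-\langle\nabla f(x),h\rangle\le A\nu+\frac\lambda2\|h\|_1+\|h\|^2
\quad\text{for all }h\in\R^n.
\end{equation}

\begin{lemma}\label{lem:stat}
A nearly stationary point satisfies $\Phi(x)\le U(\nu)$, where
$U(\nu):=40A(\nu+\nu/l)$ in case {\rm(i)} and $U(\nu):=40A(\nu+R\sqrt\nu)$ in
case {\rm(ii)}.
\end{lemma}

\begin{proof}
In case (i) let $x^*=\PS(x)$, and in case (ii) let $x^*$ be as in the theorem.
Put $h=x^*-x$ and apply \eqref{eq:ns} to $\beta h$, where
$\beta=\min\{1,\sqrt{A\nu}/\|h\|\}$ (and $\beta=1$ if $h=0$). By convexity, the
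left-hand side is at least $\beta[(f+G)(x)-(f+G)(x^*)]$. Dividing by $\beta$,
we get
\begin{equation}\label{eq:key}
(f+G)(x)-(f+G)(x^*)\le A\nu+2\sqrt{A\nu}\,\|h\|+\frac\lambda2\|h\|_1.
\end{equation}

In case (i), $\|x\|_1-\|x^*\|_1\ge\|x_{I^c}\|_1-\sqrt s\|h\|$ and
$\|h\|_1\le\|x_{I^c}\|_1+\sqrt s\|h\|$. Hence \eqref{eq:key} gives
\[
\tfrac12\Phi(x)\le A\nu+(2\sqrt A+1.5)\sqrt\nu\,\|h\|
\le A\nu+2.1\sqrt{A\nu}\,\|h\|.
\]
If $\|x_{I^c}\|_1>10\sqrt{As}\,\|h\|$, the last term is at most
$0.21\,\Phi(x)$, so $\Phi(x)\le4A\nu$. Otherwise we use \eqref{eq:osc}, which
gives $\|h\|^2\le2\Phi(x)/l$. The last term is then at most
$\Phi(x)/4+9A\nu/l$, so $\Phi(x)\le4A\nu+36A\nu/l$.

In case (ii), the left-hand side of \eqref{eq:key} is at least
$\Phi(x)-1.5R\sqrt\nu$. On the right-hand side,
\[
\frac\lambda2\|h\|_1\le\frac\lambda2\|x\|_1+\frac12R\sqrt\nu,\qquad
2\sqrt{A\nu}\,\|h\|\le\frac{\sqrt\nu}{4R}\|x\|^2+(4A+2\sqrt A)R\sqrt\nu.
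\]
The two terms that contain $x$ add up to half of the penalty, which is at most
$\Phi(x)/2$. Therefore $\Phi(x)\le2A\nu+10AR\sqrt\nu$.
\end{proof}

Call a period \emph{productive} if its total gain exceeds $32t\nu$. Call it
\emph{good} if it has both of the following properties.
\begin{itemize}
\item[(G1)] For each $j$ in the period,
$\Phi(x_{j+1})\le\Phi(x_j)-\frac34w_j+z_j$, where $z_j\ge0$ and
$\sum_jz_j\le8t\nu$. Here $\Phi$ is formed with the weight of the period.
\item[(G2)] If the period is not productive, then $x_j$ is nearly stationary for
some $j$ in the period.
\end{itemize}

\begin{lemma}\label{lem:count}
If $j$ is as in case {\rm(i)} or {\rm(ii)} and the first $\lceil j/T\rceil$
periods are good, then $F(x_j)-F^*\le\epsilon$.
\end{lemma}

\begin{proof}
We consider only these periods. Stage $r$ consists of the periods with
$\nu=\nu_r:=4^{-r}Q$, and it ends with its first unproductive period. By (G1), a
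productive period decreases $\Phi$ by at least $16t\nu$, and within any period
$\Phi$ rises by at most $8t\nu$. Since $\Phi(x_0)\le Q$ and $\Phi\ge0$, stage $0$
has just one period.

By (G2) and Lemma~\ref{lem:stat}, stage $r$ ends with
$\Phi\le U(\nu_r)+8t\nu_r$. Stage $r+1$ therefore has at most
$U(\nu_r)/(4t\nu_r)+2$ productive periods, and
$\Phi\le U(\nu_r)+10t\nu_r$ throughout it. Define
\[
\nu^*:=\frac{\epsilon}{50A(t+1/l)}\ \text{ in case (i)},\qquad
\nu^*:=\min\Big\{\frac{\epsilon}{100At},\frac{\epsilon^2}{(80AR)^2}\Big\}
\ \text{ in case (ii)}.
\]
Then $U(\nu)+10t\nu\le\epsilon$ for all $\nu\le\nu^*$. Let $\bar r$ be the first
index with $\nu_{\bar r}\le\nu^*$. We have $\Phi\le\epsilon$ from the end of
stage $\bar r$ onward, and the number of iterations up to that point is at most
\[
tn+n\sum_{r<\bar r}\Big(\frac{U(\nu_r)}{4\nu_r}+3t\Big).
\]
In case (i), each summand is $O(1/l+t)$ and
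$\bar r=O(\log(2(1/l+t)Q/\epsilon))$. In case (ii), we have
$\bar r=O(\log(2t(Q+R^2)/\epsilon))$ and
\[
\sum_{r<\bar r}\frac{R}{\sqrt{\nu_r}}\le\frac{2R}{\sqrt{\nu^*}}
=O\Big(\frac{R^2}{\epsilon}+R\sqrt{\frac t\epsilon}\Big)
=O\Big(\frac{R^2}\epsilon+t\Big).
\]
For a suitable absolute constant $C$, the total is at most the right-hand side
of \eqref{eq:lin} or \eqref{eq:sub}.
\end{proof}

By a union bound, Theorems~\ref{thm:main} and~\ref{thm:adv} follow once we show
that each period is good with probability at least $1-3e^{-t/20}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a period, and put $\xi_j:=\nabla f(\hx_j)-\nabla f(x_j)$. Call iteration $j$
\emph{accurate} if it is admitted and $\|\xi_j\|_{[s]}\le\sqrt\nu/16$. This
property is determined by $i(0),\dots,i(j-1)$. If $j$ is admitted, then
\eqref{eq:gain} and the monotonicity of $\lambda$ give
\begin{equation}\label{eq:win}
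\sum_{d\in D(j)}|\delta_d|\le4M\lambda,\qquad
\sum_{d\in D(j)}\delta_d^2\le2M\lambda^2.
\end{equation}

\emph{Step 1: with probability at least $1-e^{-t}$, every admitted iteration of
the period is accurate.} Under (a), pass from $\hx_j$ to $x_j$ one update at a
time. By \eqref{eq:win}, $\|\xi_j\|_{[s]}\le4\Lambda_sM\lambda\le\sqrt\nu/16$,
so the claim holds surely.

Under (b), fix $j$ with $|D(j)|\le Mn/s$, write $k=k(j)$, and let
\[
\varphi(y):=f(y)-f(x_k)-\langle\nabla f(x_k),y-x_k\rangle\ge0.
\]
The function $\varphi$ satisfies \eqref{eq:kappa}. Minimizing that upper bound
over $s$-sparse $v$, and its one-coordinate analogue over multiples of $e_i$,
gives
\begin{equation}\label{eq:self}
\|\nabla\varphi(y)\|_{[s]}^2\le2\kappa_s\varphi(y),\qquad
\|\nabla\varphi(y)\|_\infty^2\le2\varphi(y).
\end{equation}
Let $\mathcal J$ be either of the deterministic sets $D(j)$ and
$D(j)\setminus K(j)$. For $k\le d\le j$, put
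\[
y_d:=x_k+\sum_{d'\in\mathcal J,\ d'<d}\delta_{d'}e_{i(d')}.
\]
Thus $y_j$ is $x_j$ or $\hx_j$, and $y_d$ is determined by
$i(0),\dots,i(d-1)$. Define $X_d:=(\nabla_{i(d)}\varphi(y_d))^2/(2\varphi(y_d))$
if $\varphi(y_d)>0$ and $i(d)$ indexes one of the $s$ entries of
$\nabla\varphi(y_d)$ of largest magnitude, with ties broken by index. Otherwise
let $X_d:=0$. By \eqref{eq:self}, $X_d\in[0,1]$ and its conditional mean is at
most $\kappa_s/n$. These means sum to at most $M\kappa_s/s\le1$. With
$\Xi:=4(t+\log n)\ge4$, \eqref{eq:chern} gives
$\sum_{d\in\mathcal J}X_d\le\Xi$ except with probability $e^{e-1-\Xi}$. Over all
$j$ in the period and both choices of $\mathcal J$, the failure probability is
at most $2tn\,e^{e-1-\Xi}\le e^{-t}$.

Suppose that there is no failure and that $j$ is admitted. Let
$B:=\max_d\varphi(y_d)$. By \eqref{eq:self},
$|\nabla_{i(d)}\varphi(y_d)|\le\sqrt{2B}\,(\sqrt{X_d}+\sqrt{\kappa_s/s})$. For
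$d\in\mathcal J$ we have
\[
\varphi(y_{d+1})\le\varphi(y_d)+|\nabla_{i(d)}\varphi(y_d)|\,|\delta_d|
+\tfrac12\delta_d^2.
\]
Sum these inequalities, starting from $\varphi(y_k)=0$. The Cauchy--Schwarz
inequality and \eqref{eq:win} give
\[
B\le\sqrt{2B}\Big(\lambda\sqrt{2M\Xi}+4M\lambda\sqrt{\kappa_s/s}\Big)+M\lambda^2.
\]
Since $M\kappa_s/s\le1$, it follows that
$\sqrt B\le\lambda\sqrt M(2\sqrt\Xi+4\sqrt2+1)$, and so
$B\le30M\Xi\lambda^2$. Applying \eqref{eq:self} at $x_j$ and at $\hx_j$, and
then using (b), we find that
\[
\|\xi_j\|_{[s]}\le2\lambda\sqrt{60\kappa_sM\Xi}\le\sqrt\nu/16.
\]

\emph{Step 2: property {\rm(G1)}.} For an accurate $j$, write
$\xi_j=\xi_j'+\xi_j''$, where $\xi_j'$ retains the $s$ entries of largest
magnitude. Then
\begin{equation}\label{eq:split}
\|\xi_j'\|\le\sqrt\nu/16,\qquad\|\xi_j''\|_\infty\le\lambda/16.
\end{equation}
Let $b_{j,i}:=|(\xi_j')_i|+\lambda\mathbf 1_{i\in I}$, so that
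$\sum_ib_{j,i}^2\le(17/16)^2\nu$. By \eqref{eq:desc} and \eqref{eq:gain},
\[
\Phi(x_{j+1})-\Phi(x_j)\le-w_j+\frac{\lambda}{16}|\delta_j|
+\frac18\delta_j^2+2b_{j,i(j)}^2\le-\frac34w_j+2b_{j,i(j)}^2.
\]
Set $z_j:=2b_{j,i(j)}^2$ for accurate $j$, and $z_j:=0$ otherwise. The variables
$z_j/(4\nu)$ lie in $[0,1]$ and have conditional means at most $0.57/n$. By
\eqref{eq:chern}, their sum over the period is at most $2t$, except with
probability $e^{-t}$. Discarded iterations change nothing. So (G1) holds outside
the two failure events found so far.

\emph{Step 3: property {\rm(G2)}.} Suppose that the period is not productive. We
count its discarded iterations. At most $\tau$ of its windows begin before the
period, because each of these contains the iteration that precedes the period.
By Assumption~\ref{as:2}, the remaining windows have total gain at most
$32t\nu\tau$ and total length at most $T\tau$. Since $M\le s$, the number of
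discarded iterations is at most
\begin{equation}\label{eq:disc}
\tau+\frac{32t\nu\tau}{M\lambda^2}+\frac{T\tau}{Mn/s}
\le\frac{34ts\tau}{M}\le\frac T2,
\end{equation}
where the last inequality is \eqref{eq:tau}.

For an accurate $j$, let $w_{j,i}\ge0$ be the gain that would result from
$i(j)=i$, and put $W_j:=\sum_iw_{j,i}$. These numbers are determined by
$i(0),\dots,i(j-1)$. Summing \eqref{eq:opt} over $i$ and using \eqref{eq:split},
we have for every $h$ that
\[
G(x_j)-G(x_j+h)-\langle\nabla f(x_j),h\rangle
\le W_j+\frac{5\lambda}{16}\|h\|_1+\frac12\|h\|^2+\frac{\sqrt\nu}{16}\|h\|.
\]
Hence $x_j$ is nearly stationary if $W_j\le300\nu$.

Let $Y_j:=\min\{w_j/(300\nu),1\}$ if $j$ is accurate and $W_j>300\nu$, and let
$Y_j:=0$ otherwise. In the first case the conditional mean of $Y_j$ is at least
$1/n$, because $\sum_i\min\{a_i,1\}\ge\min\{\sum_ia_i,1\}$ for $a_i\ge0$. Exclude
the event, of probability at most $e^{-t/5}$, that the lower bound in
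\eqref{eq:chern} fails for these variables with $z=t/5$. Exclude also the failure
event of Step~1. If (G2) were false, \eqref{eq:disc} would put at least $T/2$
iterations in the first case. The total gain would then be at least
\[
300\nu\sum_jY_j\ge300\nu\Big(\frac{1-e^{-1}}2-\frac15\Big)t>32t\nu,
\]
which contradicts the period being unproductive.

The three failure probabilities add up to at most
$2e^{-t}+e^{-t/5}\le3e^{-t/20}$. \qed

\subsection{Proof of Corollary~\ref{cor}}

By \eqref{eq:rel}, $M=1/64$ satisfies (a). Also
$\tau=P-1\le n/(4352s)=Mn/(68s)$, so Theorem~\ref{thm:main} applies. Finally,
$s\ge n/(8704P)$ gives $nR^2\le n\|x^*\|^2+8704P\|x^*\|_1^2$. Hence
\eqref{eq:cor} implies \eqref{eq:sub} when $C'=8704C$. \qed

\subsection{Proof of Theorem~\ref{thm:adv}}

Number the draws $p=0,1,\dots$. Let $q(p)$ be the number of iterations completed
before draw $p$, and let $j(p)$ be the iteration that uses it. Then $q(p)\le p$
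and $q(p)\le j(p)\le q(p)+\tau$. The $p+1$ distinct numbers $j(0),\dots,j(p)$ are
all at most $q(p)+\tau$, so $p\le q(p)+\tau$. Thus
\begin{equation}\label{eq:order}
p-\tau\le q(p)\le j(p)\le p+\tau.
\end{equation}
Fix a period $[J,J+T)$, and note that $T\ge8\tau$.

\emph{Step 1: property {\rm(G1)}.} The error in the partial derivative at
iteration $j$ is at most $V_j$. By \eqref{eq:desc}, \eqref{eq:gain}, and
\eqref{eq:var},
\[
\Phi(x_{j+1})-\Phi(x_j)\le-w_j+V_j|\delta_j|+\tfrac18\delta_j^2
+2\lambda^2\mathbf 1_{i(j)\in I}
\le-\tfrac34w_j+2\lambda^2\mathbf 1_{i(j)\in I}.
\]
By \eqref{eq:order}, the period uses only draws in the fixed range
$[J-\tau,J+T+\tau)$. The expected number of these draws that fall in $I$ is at
most $1.25ts$. By \eqref{eq:chern}, the number is at most $4ts$, except with
probability $e^{-t}$. This gives (G1).

\emph{Step 2: a deterministic bound for a group of draws.} For
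$p=J+2\tau,J+3\tau,\dots$, consider the group of $\tau$ draws that begins with
draw $p$, together with the set of iterations $N=[p-2\tau,p+2\tau)$. Keep the
groups for which $N$ lies in the period. There are
$\lfloor T/\tau\rfloor-3\ge T/(2\tau)$ of them, and each iteration lies in at
most four of the sets $N$.

Fix a group, and put $V:=\sum_{d\in N}|\delta_d|$ and
$\Gamma:=\sum_{d\in N}w_d$. If a run of $\tau$ consecutive iterations beginning
at $d_0$ has total movement $v$, then by \eqref{eq:gain} and \eqref{eq:var} its
gain is at least
\[
\sum_d\Big(|\delta_d|\sum_{d_0\le d'<d}|\delta_{d'}|+\tfrac12\delta_d^2\Big)
=\tfrac12v^2.
\]
Since $N$ consists of four such runs and $\theta\ge\lambda/4$, we have
\begin{equation}\label{eq:GV}
\Gamma\ge V^2/8,\qquad\Gamma\ge\lambda V/4.
\end{equation}
Let $y:=x_{q(p)}$. Both $y$ and $\lambda$ are determined before draw $p$, since
$q(p)\ge J$. Define
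\[
\omega_i:=\max_u\Big\{G_i((y)_i)-G_i((y)_i+u)-\nabla_if(y)u
-\frac\lambda2|u|-u^2\Big\}\ge0.
\]
If $\sum_i\omega_i\le A\nu$, then $y$ is nearly stationary.

Suppose that $i$ is drawn in the group. Let $j$ be the first iteration with
$j\ge q(p)$ and $i(j)=i$. By \eqref{eq:order}, $j$ and the $\tau$ iterations
before it lie in $N$. Therefore $(x_j)_i=(y)_i$, $\|\hx_j-y\|_1\le V$, and
$V_j\le V$. Now \eqref{eq:opt} gives
\[
\omega_i\le w_j+\max_u\Big\{\Big(5V-\frac\lambda4\Big)|u|-\frac12u^2\Big\}.
\]
Distinct indices correspond to distinct $j$. Using \eqref{eq:GV}, we reach the
following alternative.
\begin{itemize}
\item If $V\le\lambda/20$, the sum of $\omega_i$ over the distinct indices drawn
is at most $\Gamma$.
\item If $V>\lambda/20$, then $\lambda^2\le80\Gamma$, and $\omega_i\le101\Gamma$
for each index drawn.
\end{itemize}

\emph{Step 3: property {\rm(G2)}.} For a group with $\sum_i\omega_i\le A\nu$,
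set $Z:=0$. For any other group, scale the $\omega_i$ down to weights
$\tilde\omega_i$ whose sum is $A\nu$. Go through its draws in order, adding the
weight of each index not yet seen in the group, and stop once the sum exceeds
$\lambda^2$. Let $Z\in[0,A\nu]$ be the final sum, including the term that caused
the stop, if any. The alternative above gives $Z\le181\Gamma$.

Condition on the draws before such a group. By Markov's inequality, the
probability of stopping is at most $\tau A\nu/(n\lambda^2)=\tau As/n\le1/2$.
Before the stop, the indices already seen have total weight at most $\lambda^2$.
Each draw then adds at least $(A\nu-\lambda^2)/n\ge A\nu/(2n)$ in expectation.
So $Z/(A\nu)$ has conditional mean at least $\tau/(4n)$.

Apply the lower bound in \eqref{eq:chern} to the variables $Z/(A\nu)$ with
$z=t/20$. If no iterate of the period is nearly stationary, their conditional
means sum to at least $t/8$. Outside an event of probability $e^{-t/20}$, the
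total gain of the period is then at least
\[
\frac14\sum\Gamma\ge\frac1{724}\sum Z
\ge\frac{A\nu}{724}\Big(\frac{1-e^{-1}}8-\frac1{20}\Big)t>32t\nu,
\]
where the sums run over the groups. This proves (G2). The total failure
probability is at most $e^{-t}+e^{-t/20}$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

In Algorithm~\ref{alg}, \eqref{eq:win} shows that the partial derivative of an
admitted iteration is in error by at most $4M\lambda$. By \eqref{eq:desc0} and
\eqref{eq:gain}, one iteration therefore increases $f+G$ by at most
$8M^2\lambda^2\le8nQ$. In the variable-friction variant, $f+G$ never increases.
Halving $\lambda$ does not increase $f+G$ either. Since $F\le f+G$, with equality
at $x_0$, every run satisfies $F(x_j)-F^*\le Q+8njQ\le9njQ$. Combining this with
\eqref{eq:concl}, we obtain
\[
\E F(x_j)-F^*\le\epsilon+27nj^2Qe^{-t/20}\le2\epsilon.
\]
This completes the proof. \qed

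\end{document}
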